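# A Nearly-Linear Time (ln 4 + ε)-Approximation for Steiner Trees, with an Application to Graph-Structured Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projecting onto a graph-structured sparsity model contains the Steiner tree problem, for which published nearly-linear time algorithms lose a factor of 2. For every fixed $\varepsilon>0$, we give a deterministic $(\ln 4+\varepsilon)$-approximation for Steiner trees in undirected graphs that runs in nearly-linear time. Earlier algorithms for this ratio take polynomial time with an exponent that grows exponentially in $1/\varepsilon$. In our algorithm, $\varepsilon$ affects only the leading constant, which is very large. For polynomially bounded integer inputs, we also obtain a nearly-linear time tail approximation that exceeds its cost budget by a factor of at most $\ln 4+\varepsilon$ and loses a factor $O(1/\varepsilon)$ in squared error.

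## 1. Introduction

In many signals, the large coefficients form a few connected regions of a known graph. Hegde, Indyk & Schmidt (2015) captured this structure with the *weighted graph model* (WGM) and showed how to exploit it in sparse recovery. Their algorithm repeatedly replaces its estimate by a nearby vector with connected structure. This step, called *tail approximation*, is judged by three criteria:

**Accuracy** How much of the vector is discarded, compared with the best support in the model? Their framework tolerates any constant factor.

**Model size** By what factor does the returned support exceed the budget of the model?

**Speed** Is the running time nearly linear in the size of the graph?

Hegde et al. achieve nearly-linear time for any enlargement factor above 2. The obstacle at 2 is a classical one. If the input is the indicator vector of a set $R$ and some tree within the budget contains $R$, then any finite accuracy factor forces the output to contain $R$. An enlargement factor $\nu$ therefore gives a $\nu$-approximation for the Steiner tree problem.

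For Steiner trees, factor 2 has been available in nearly-linear time since the 1980s (Mehlhorn, 1988). A long line of work reduced the ratio to $\ln 4+\varepsilon\approx 1.39$ (Byrka et al., 2013), and very recently below it. To our knowledge, no published algorithm with a ratio bounded below 2 runs in nearly-linear time.

In this paper, we show that nearly-linear time suffices for the ratio $\ln 4+\varepsilon$, both for Steiner trees and for the enlargement factor in tail approximation. Section 2 gives an overview. Sections 3 and 4 contain the Steiner tree algorithm, and Section 5 applies it to the WGM.

**Basic notation** Let $G=(V,E)$ be a connected undirected graph with $d$ vertices, $m$ edges, nonnegative edge costs $c$, and shortest-path metric $\operatorname{dist}$. For terminals $R\subseteq V$, let $\mathrm{OPT}$ be the least cost of a tree containing $R$. For $U\subseteq V$, let $\operatorname{mst}(U)$ be the cost of a minimum spanning tree of $U$ under $\operatorname{dist}$. Given prizes $\pi:V\to\mathbb R_{\ge0}$, we write $\pi(\overline T)$ for the total prize outside $T$. Let $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$.

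Arithmetic operations take unit time. The notation $\widetilde O_\varepsilon(m)$ stands for $f(\varepsilon)\,m\log^{O(1)}d$, where the exponent is an absolute constant.

**Sparsity models** The $(G,s,g,B)$-WGM with edge weights $w$ is the family $\mathbb M$ of vertex sets of forests with $s$ vertices, $g$ components, and weight at most $B$. We write $\gamma(F)$ for the number of components of a forest $F$, and $b_S$ for the restriction of a vector $b$ to $S$.

## 2. Our contributions

### 2.1. Steiner trees

**Theorem 1.** *For every fixed $\varepsilon>0$, there is a deterministic algorithm that, given an undirected graph with nonnegative edge costs and a terminal set $R$, returns a tree containing $R$ of cost at most $(\ln 4+\varepsilon)\,\mathrm{OPT}$. It runs in time $\widetilde O_\varepsilon(m)$.*

The proof has three parts.

- We reduce the problem to $O_\varepsilon(\log d)$ instances in which all vertices are within distance $\tau$ of a root, and a small additive error proportional to $\tau|R|$ is harmless. In such an instance, it suffices to *cover* the terminals by trees with boundedly many leaves. No global connectivity constraint remains.
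- There are too many small trees to list. We optimize only over the locations where they branch. This is a convex problem on a simplex, with approximate subgradients given by transshipment potentials. Its solution decomposes into a fractional cover with $O_\varepsilon(m)$ trees.
- A constant number of local search passes over these trees rounds the cover and loses a factor $\ln 4$.

### 2.2. Projection into the WGM

**Theorem 2.** *Fix $\varepsilon\in(0,1]$. Let the edge costs, the prizes, and a budget $C\ge1$ be nonnegative integers bounded by a polynomial in $d$. In deterministic time $\widetilde O_\varepsilon(m)$, we can find a tree $T$ with*
$$c(T)\le(\ln4+\varepsilon)\,C\qquad\text{and}\qquad \pi(\overline T)\le\frac{80}{\varepsilon}\,\min_{\text{trees }T':\;c(T')\le C}\pi(\overline{T'}).$$

The corresponding guarantee of Hegde et al. (2015, Theorem 8) requires an enlargement factor above 2. Theorem 2 extends to several clusters when the model parameters are combined into one budget.

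**Corollary 3.** *Fix $\varepsilon\in(0,1]$, and let $\mathbb M$ be a nonempty $(G,s,g,B)$-WGM. Let the entries of $b$, the weights $w$, the bound $B$, and two trade-off parameters $\kappa,\sigma\ge0$ be polynomially bounded integers. In time $\widetilde O_\varepsilon(m)$, we can find a forest $F$ with vertex set $S$ such that*
$$|S|+\kappa\,w(F)+\sigma\,\gamma(F)\le(\ln4+\varepsilon)(s+\kappa B+\sigma g)$$
*and $\|b-b_S\|^2\le\frac{80}{\varepsilon}\min_{S'\in\mathbb M}\|b-b_{S'}\|^2$.*

Unlike the projection of Hegde et al., this one does not preserve $g$ exactly.

### 2.3. Comparison to related work

*Table 1. Steiner tree algorithms for general undirected graphs.*

| Reference | Ratio | Running time |
|---|---|---|
| Mehlhorn (1988) | $2$ | $O(m+d\log d)$ |
| Zelikovsky (1993) | $11/6$ | polynomial |
| Robins & Zelikovsky (2005) | $1.55$ | polynomial |
| Byrka et al. (2013); Traub & Zenklusen (2022) | $\ln4+\varepsilon$ | $d^{\,2^{O(1/\varepsilon)}}$ |
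| arXiv:2612.21415 (2026) | $\ln 4-\varepsilon_0$ for some $\varepsilon_0>0$ | polynomial |
| **Theorem 1** | $\ln4+\varepsilon$ | $\widetilde O_\varepsilon(m)$ |

The earlier $(\ln 4+\varepsilon)$-approximations range over all sets of up to $2^{O(1/\varepsilon)}$ terminals, following Borchers & Du (1997). Two preprints of December 2026 (arXiv:2612.21415 and arXiv:2612.27841) report improved ratios in polynomial time. We do not match those ratios, and our improvement concerns the running time. Polynomial-time ratios below 2 are also known for prize-collecting Steiner trees (Ahmadi et al., 2024) and $k$-MST (arXiv:2612.22839).

Several of our ingredients come from earlier work. The random routes in Lemma 13, and with them the constant $\ln4$, are the witness trees of Byrka et al. The harmonic potential was developed for Steiner trees by Goemans et al. (2012) and used for local search by Traub & Zenklusen. Our rounding is close to the set cover version of that local search by Gupta, Lee & Li (2023). Our convex program is a flow version of the dynamic program of Dreyfus & Wagner (1971), combined with color coding (Alon et al., 1995). The choice of scales uses shifting in the style of Baker (1994).

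The new elements are the reduction to a covering problem and the computation of a sparse fractional cover without enumerating components.

### 2.4. Tools

**Fact 4** (Mehlhorn, 1988). *For $U\subseteq V$, one can compute in time $O(m+d\log d)$ a minimum spanning tree of $U$ under $\operatorname{dist}$, and a tree of $G$ containing $U$ of cost at most $\operatorname{mst}(U)$. Moreover, $\operatorname{mst}(R)\le2\,\mathrm{OPT}$.*

A flow $f$ has cost $\sum_e c(e)|f(e)|$. A *potential* is a function $\varphi:V\to\mathbb R$ with $|\varphi(u)-\varphi(v)|\le c(uv)$ on every edge. If $f$ has net outflow vector $z$, then $\langle z,\varphi\rangle\le\operatorname{cost}(f)$.

**Fact 5** (Rozhoň et al., 2022, building on Sherman, 2017, and Li, 2020). *Suppose that the costs are polynomially bounded positive integers. Given $z\in\mathbb R^V$ with sum zero and $\eta\in(0,1]$, one can compute in deterministic time $\widetilde O_\eta(m)$ a flow $f$ with net outflow $z$ and a potential $\varphi$ with $\operatorname{cost}(f)\le(1+\eta)\langle z,\varphi\rangle$.*

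A *shipment* consists of an origin, a destination, an amount, and a length that is at least the distance between the two endpoints.

**Fact 6** (path decomposition). *In time $O(m\log d)$, a flow $f$ can be converted into $O(m)$ shipments that carry its net supplies to its net demands and satisfy $\sum \text{amount}\cdot\text{length}\le\operatorname{cost}(f)$.*

To obtain these shipments, first cancel all flow cycles (Sleator & Tarjan, 1983). Then sweep the vertices in topological order, keeping records (origin, amount, length) in balanced search trees. Concatenating two lists, splitting a list by amount, and adding an edge cost to a whole list each take $O(\log d)$ time. There are $O(m)$ such operations, and each creates at most one record.

**Fact 7** (Alon et al., 1992). *For every $\beta>0$, there are an integer $q=q(\beta)$ and a family of $O_\beta(\log d)$ colorings $V\to[q]$, computable in time $\widetilde O_\beta(d)$, such that any two vertices have the same color in at most a $\beta$-fraction of the family.*

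The colorings are the coordinates of an explicit code with positive rate and relative distance $1-\beta$.

**Fact 8** (Arora et al., 2012). *Let $0<\eta\le1/2$. Against any sequence of $I\ge\eta^{-2}\ln D$ loss vectors in $[-1,1]^D$, the deterministic multiplicative weights rule plays distributions whose average loss exceeds that of the best fixed distribution by at most $2\eta$.*

## 3. Steiner trees in graphs of small radius

We begin with a guarantee that has an additive error.

**Theorem 9.** *Let the costs be polynomially bounded positive integers. Let $r\in R$, $Q=R\setminus\{r\}$, and $N=|Q|\ge1$. Suppose that every vertex is within distance $\tau$ of $r$. For every fixed $\delta>0$, we can find in deterministic time $\widetilde O_\delta(m)$ a tree containing $R$ of cost at most $\ln4\cdot\mathrm{OPT}+\delta\tau N$.*

Throughout this section, fix an integer $k\ge\max\{2,28/\delta\}$ and put $\eta=1/k$. Take $q$ and the colorings from Fact 7 with $\beta=1/(2k^2)$.

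### 3.1. Covering by pieces

A *piece* $P$ is an abstract rooted tree whose nodes are placed at vertices of $G$, subject to the following rules.

- The root is placed at $r$ and has one child. Every other non-leaf node has two children and is called a *branching node*.
- The leaves are placed at distinct terminals of $Q$. We denote this set of terminals by $Q(P)$.
- Each edge $e$ of $P$, called a *link*, has a length $\operatorname{len}(e)$ that is at least the distance between the places of its endpoints.

Let $\operatorname{len}(P)$ be the total length. A piece is *colorful* if its terminals have distinct colors.

We can delete leaves from a piece without increasing its length. To do so, we remove the branches that become empty, and merge the two links at any non-root node left with one child by adding their lengths.

**Lemma 10.** *For some coloring in the family, $Q$ can be partitioned among colorful pieces of total length at most $\mathrm{OPT}+2\eta\tau N$.*

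*Proof.* Root an optimal tree at $r$. By inserting links of length zero and merging links along paths, turn it into one piece with leaf set $Q$.

As long as some non-root node has at least $k$ leaves below it, take a lowest such node. Detach its subtree and make it a new piece, with a link of length $\tau$ to $r$. This happens at most $N/k$ times, and every resulting piece has fewer than $2k$ leaves.

A given terminal shares its color with another terminal of its piece in at most a $2k\beta=1/k$ fraction of the colorings. Some coloring therefore has at most $N/k$ such terminals. Delete each of them from its piece and give it a one-link piece of length $\tau$. The two steps add at most $2\tau N/k$. ∎

### 3.2. A fractional cover in nearly-linear time

Fix a coloring $\chi$. A *type* is a nonempty set $A\subseteq[q]$. A *junction* is a pair $(x,\{A,A'\})$, where $x\ne r$ is a vertex and $A,A'$ are disjoint types. It represents a place where two subtrees with these color sets are joined.

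Let $\Delta$ be the set of nonnegative vectors $y$, indexed by junctions, with $\|y\|_1\le N$. For $y\in\Delta$ and $x\ne r$, define the amounts of type $A$ that are made and used at $x$:
$$\operatorname{make}_A(x)=\mathbf 1\big[x\in Q,\ A=\{\chi(x)\}\big]+\sum_{\{A_1,A_2\}:\,A_1\sqcup A_2=A}y_{x,\{A_1,A_2\}},$$
$$\operatorname{use}_A(x)=\sum_{A'}y_{x,\{A,A'\}}.$$
Let $z_A(y)\in\mathbb R^V$ equal $\operatorname{make}_A-\operatorname{use}_A$ outside $r$, with its entry at $r$ chosen so that the sum is zero. Our objective is
$$\Gamma(y)=\sum_A\min\{\operatorname{cost}(f): f\text{ has net outflow }z_A(y)\}.$$

Each $z_A$ is affine in $y$, so $\Gamma$ is convex. Every junction affects three types. Routing all supplies and demands through $r$ therefore shows that
$$\Gamma(y)\le\tau(N+3\|y\|_1)\le4\tau N\qquad\text{for all } y\in\Delta.\tag{1}$$

**Lemma 11.** *In time $\widetilde O_\delta(m)$, we can compute $y\in\Delta$ and flows $f_A$ with net outflows $z_A(y)$ such that, if $\chi$ is the coloring of Lemma 10,*
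$$\sum_A\operatorname{cost}(f_A)\le\mathrm{OPT}+16\eta\tau N.$$

*Proof.* We first bound the minimum of $\Gamma$. In the pieces of Lemma 10, label each non-root node with the set of colors below it. Let $y^*_{x,\{A,A'\}}$ count the branching nodes placed at $x$ whose children have labels $A$ and $A'$. There are at most $N$ branching nodes, so $y^*\in\Delta$.

For each node with label $A$, send one unit of type $A$ along a shortest path from its place to the place of its parent. These flows have net outflows $z_A(y^*)$. Hence
$$\Gamma(y^*)\le\mathrm{OPT}+2\eta\tau N.\tag{2}$$

After adding a slack coordinate, $\Delta$ is $N$ times a simplex with $D\le3^qd+1$ vertices. Run multiplicative weights on it for $I=\lceil\eta^{-2}\ln D\rceil$ rounds. In round $t$, apply Fact 5 to each $z_A(y_t)$, and shift the resulting potential $\varphi^t_A$ so that it vanishes at $r$. Then $|\varphi_A^t|\le\tau$ everywhere. The loss function of the round is
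$$\ell_t(y)=\sum_A\langle z_A(y),\varphi^t_A\rangle .$$

This function is affine and satisfies $\ell_t\le\Gamma$ on $\Delta$. By Fact 5 and (1),
$$\ell_t(y_t)\ge\Gamma(y_t)/(1+\eta)\ge\Gamma(y_t)-4\eta\tau N.$$
The coefficient of the junction $(x,\{A,A'\})$ in $\ell_t$ is $\varphi^t_{A\cup A'}(x)-\varphi^t_A(x)-\varphi^t_{A'}(x)$, which has absolute value at most $3\tau$. So Fact 8 gives
$$\frac1I\sum_t\ell_t(y_t)\le\frac1I\sum_t\ell_t(y^*)+6\eta\tau N\le\Gamma(y^*)+6\eta\tau N.$$

By convexity, the average $y$ of the iterates satisfies $\Gamma(y)\le\Gamma(y^*)+10\eta\tau N$. One more application of Fact 5 to each type gives flows of total cost at most $(1+\eta)\Gamma(y)\le\Gamma(y)+4\eta\tau N$. Together with (2), this proves the bound. We made $O(2^qI)=O_\delta(\log d)$ calls to Fact 5. ∎

A *fractional cover* is a list of pieces with weights $\lambda_P\ge0$ such that $\sum_{P:\,v\in Q(P)}\lambda_P=1$ for every $v\in Q$. The flows of Lemma 11 yield a short one.

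**Lemma 12.** *Given $y\in\Delta$ and flows $f_A$ with net outflows $z_A(y)$, we can compute in time $\widetilde O_\delta(m)$ a fractional cover by $O_\delta(m)$ colorful pieces with $\sum_P\lambda_P\operatorname{len}(P)\le\sum_A\operatorname{cost}(f_A)$.*

*Proof.* Apply Fact 6 to each $f_A$. At each $x\ne r$, add a shipment from $x$ to itself with length zero and amount $\min\{\operatorname{make}_A(x),\operatorname{use}_A(x)\}$. The shipments of type $A$ leaving $x$ now total $\operatorname{make}_A(x)$, and those entering $x$ total $\operatorname{use}_A(x)$.

A *parcel* of type $A$ at $x$ has a weight and a content. The content is either empty or a colorful piece with colors in $A$, except that its root is placed at $x$. Splitting a parcel copies its content and divides its weight. Two lists of equal total weight can be *matched* by scanning them and splitting items as needed. The number of resulting pairs is at most the total number of items.

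Process the types $A$ in order of increasing size, in three steps each.

1. **Create.** If $A=\{\chi(v)\}$, terminal $v$ creates a parcel of weight 1 containing the leaf $v$ and a root link of length zero. Each junction $(x,\{A_1,A_2\})$ with $A_1\sqcup A_2=A$ already holds parcels of types $A_1$ and $A_2$. Both lists have total weight $y_{x,\{A_1,A_2\}}$, so we can match them. For a pair with two nonempty contents, identify their roots and add a new root link of length zero. For any other pair, keep the nonempty content if there is one. Each pair becomes a parcel of type $A$.

2. **Ship.** Match the parcels created at $x$ with the shipments leaving $x$. Move the root of each content to the destination, and add the length of the shipment to the root link. Shipments leaving $r$ carry empty parcels.

3. **Deliver.** Output the nonempty parcels that arrive at $r$. The parcels arriving at $x\ne r$ have total weight $\operatorname{use}_A(x)$. Divide them among the junctions $(x,\{A,A'\})$ according to $y$.

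Contents remain colorful because a junction joins disjoint types. Link lengths remain valid by the triangle inequality.

Every step preserves the total weight of the parcels containing a given terminal. A parcel that is not output passes to a strictly larger type, so all of this weight is eventually output. The output is thus a fractional cover. Each shipment adds at most its amount times its length to the weighted length, which gives the cost bound.

Finally, the number $n_A$ of parcels of type $A$ satisfies $n_A\le O_q(m)+\sum_{A'\subsetneq A}n_{A'}$. Hence there are $O_q(m)$ parcels, each of size $O(q)$. ∎

### 3.3. Rounding the cover

We first assign a path to each terminal of a piece. At every branching node, select one child as *preferred*. For a non-root node $u$, let $\operatorname{rep}(u)$ be the leaf reached from $u$ by following preferred children.

For a leaf $v$, let $u$ be the highest non-root node with $\operatorname{rep}(u)=v$, and let $u'$ be its parent. The *route* of $v$ climbs from $v$ to $u'$. If $u'$ is the root, the route ends there. Otherwise it descends to $\operatorname{rep}(u')$.

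The leaf $\operatorname{rep}(u')$ represents a higher node than $v$ does. Following routes repeatedly therefore leads to the root. Let $\operatorname{load}(e)$ be the number of routes that use link $e$, and put
$$\Phi(P)=\sum_{e}\operatorname{len}(e)\,H_{\operatorname{load}(e)}.$$

**Lemma 13** (after Byrka et al., 2013). *Some choice of preferred children gives $\Phi(P)\le\ln4\cdot\operatorname{len}(P)$.*

*Proof.* Choose the preferred children uniformly and independently. The link above a node $u$ is used by the route of $\operatorname{rep}(u)$. It is also used by one route for each branching node $u'$ strictly above $u$ with $\operatorname{rep}(u')=\operatorname{rep}(u)$, and by no other route.

A load of at least $j$ thus requires $j-1$ consecutive favorable choices, which has probability at most $2^{1-j}$. Hence $\mathbb E\,H_{\operatorname{load}(e)}\le\sum_{j\ge1}2^{1-j}/j=\ln4$. ∎

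**Lemma 14.** *Given a fractional cover by $O_\delta(m)$ colorful pieces, we can find in time $\widetilde O_\delta(m)$ a tree containing $R$ of cost at most*
$$\ln4\sum_P\lambda_P\operatorname{len}(P)+5\eta\tau N.$$

*Proof.* All distances are at most $2\tau$, so we may cap link lengths at $2\tau$. Every piece then has length at most $4q\tau$. For each piece, find preferred children as in Lemma 13 by trying all of the at most $2^q$ choices.

*State.* We maintain a sequence of copies of pieces. Each terminal is *assigned* to the latest copy that contains it. Initially, the sequence has a one-link piece of length $\tau$ for each terminal of $Q$.

For a link $e$ of a copy, let $n_e$ be the number of terminals that are assigned to this copy and whose route uses $e$. Call $e$ *live* if $n_e\ge1$.

The live links connect $Q$ to $r$. Indeed, the route of a terminal $v$ in its assigned copy is live. It ends at $r$, at a terminal assigned to a later copy, or at a terminal assigned to the same copy that represents a higher node. Following routes cannot cycle, so it reaches $r$.

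Define the potential and the *price* of a terminal by
$$\Psi=\sum_e\operatorname{len}(e)H_{n_e},\qquad p(v)=\sum_{e\in\text{route of }v}\frac{\operatorname{len}(e)}{n_e}.$$
The live links have total length $p(Q)$, and $p(v)\le4q\tau$ for every $v$.

Since $H_n-H_{n-j}\ge j/n$, appending a copy of $P$ decreases $\Psi$ by at least
$$p(Q(P))-\Phi(P),\tag{3}$$
where the prices are those before the change.

*Algorithm.* In one *pass*, scan the pieces of the cover and append a copy of $P$ whenever (3) is at least $\eta\tau$. Stop after the first pass that appends at most $\eta N/q^4$ copies.

Initially $\Psi=\tau N$, so at most $N/\eta$ copies are ever appended. Hence there are at most $q^4/\eta^2+1$ passes. Testing or appending a piece involves at most $q$ earlier copies, so each pass takes time $O_\delta(m)$.

*Cost.* Let $Z$ be the set of terminals that, at some moment of the last pass, were assigned to a copy from which a terminal was being taken. This includes the terminals that moved. Each append contributes at most $q^2$ terminals, so $|Z|\le\eta N/q^2$.

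Prices outside $Z$ are constant during the last pass. A piece with no terminal in $Z$ was not appended in that pass, so its final prices satisfy $p(Q(P))<\Phi(P)+\eta\tau$.

The pieces that meet $Z$ have total weight at most $|Z|$, and each has $p(Q(P))\le4q^2\tau$. Since $\sum_P\lambda_P\le N$,
$$p(Q)=\sum_P\lambda_P\,p(Q(P))\le\sum_P\lambda_P\Phi(P)+\eta\tau N+4\eta\tau N.$$

Let $U$ be the set of places of endpoints of live links. Then $R\subseteq U$ and $\operatorname{mst}(U)\le p(Q)$. Fact 4 and Lemma 13 finish the proof. ∎

*Proof of Theorem 9.* Apply Lemmas 11, 12, and 14 for each of the $O_\delta(\log d)$ colorings, and return the cheapest tree. Its cost is at most
$$\ln4\,(\mathrm{OPT}+16\eta\tau N)+5\eta\tau N\le\ln4\cdot\mathrm{OPT}+28\eta\tau N,$$
and $28\eta\le\delta$. ∎

## 4. Steiner trees in general graphs

We now split an arbitrary instance into instances of small radius. Each of them will be charged to a different part of the optimal tree.

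We may assume that $\varepsilon\le1$ and $\operatorname{mst}(R)>0$. Delete the edges that cost more than $\operatorname{mst}(R)$, and keep the component containing $R$. With $u=\varepsilon\operatorname{mst}(R)/d$, replace each cost by $1+\lfloor c(e)/u\rfloor$. After scaling back by $u$, the cost of any tree has grown by at most $2\varepsilon\,\mathrm{OPT}$. Up to rescaling $\varepsilon$, it therefore suffices to treat polynomially bounded positive integer costs.

### 4.1. The reduction

Let $M$ be a minimum spanning tree of $R$ under $\operatorname{dist}$. The *$a$-clusters* are the components of $R$ formed by the edges of $M$ of length at most $a$. Terminals in different $a$-clusters are more than $a$ apart.

Fix an integer $h\ge2$. For an offset $o\in\{0,\dots,h-1\}$ and $i\ge0$, put
$$a_i=h^{h(i-1)+o},\qquad \tau_i=a_{i+1}/h,\qquad\delta=h^{1-h}.$$
Note that $a_0<1$ and $\delta\tau_i=a_i$. Let $N_i$ be the number of $a_i$-clusters. The *stages* are the indices $i$ with $N_i\ge2$, and all sums over $i$ range over the stages.

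The graph $G_i$ is obtained from $G$ in two steps.

1. Identify each $a_i$-cluster to a single terminal, and call one of these terminals $r$.
2. Add a *shortcut* edge of cost $\tau_i$ from $r$ to every other vertex.

Let $\mathrm{OPT}_i$ be the optimal Steiner tree cost in $G_i$. Theorem 9 applies to $G_i$ with radius $\tau_i$, after multiplying the costs by $h$ to make them integers.

> **Algorithm 1** STEINER$(G,R,h)$
>
> Compute $M$.
> **for** $o=0,\dots,h-1$ **do**
> &emsp;$U\leftarrow R$
> &emsp;**for** each stage $i$ **do**
> &emsp;&emsp;Compute a tree $T_i$ in $G_i$ by Theorem 9 with parameter $\delta$.
> &emsp;&emsp;Prune $T_i$ until all its leaves are terminals.
> &emsp;&emsp;Add the non-terminal vertices of $T_i$ to $U$.
> &emsp;Compute a tree of $G$ containing $U$ by Fact 4.
> **return** the cheapest of these $h$ trees.

### 4.2. Analysis

Fix an offset. Let $\operatorname{gap}(o)$ be the total length of the edges of $M$ whose length lies in some interval $(\tau_i,a_{i+1}]$. We first show that the shortcuts can be replaced by real connections.

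**Lemma 15.** $\operatorname{mst}(U)\le\sum_ic(T_i)+\operatorname{gap}(o)$.

*Proof.* We build a connected graph on $U$ from edges of $G$ and edges of $M$. Before stage $i$, every $a_i$-cluster will be connected. This holds initially because the $a_0$-clusters are singletons.

Suppose that $T_i$ uses $k_i$ shortcuts. Add its other edges. The terminals now lie in at most $k_i+1$ components.

Next, add edges of $M$ of length at most $\tau_i$ as long as one of them joins two components. This requires at most $k_i$ edges, so the cost of the shortcuts pays for them. Finally, add all edges of $M$ with length in $(\tau_i,a_{i+1}]$. Every $a_{i+1}$-cluster is now connected.

After the last stage, $R$ is connected. Every component of $T_i$ without its shortcuts contains $r$ or a leaf of $T_i$, and hence a terminal. So the other vertices of $U$ are connected to $R$ as well. ∎

View the edges of $G$ as line segments, and let $D(x)$ be the distance from a point $x$ to $R$. Fix an optimal tree $T^*$. Let $L_i$ be the length of the part of $T^*$ on which $a_i/2<D<a_{i+1}/2$. These parts are disjoint, so
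$$\sum_iL_i\le\mathrm{OPT}.\tag{4}$$

**Lemma 16.** $\mathrm{OPT}_i\le(1+2/h)(L_i+a_iN_i)$.

*Proof.* On each edge, $D$ is the minimum of two linear functions with slopes $1$ and $-1$. We can therefore subdivide the edges at the finitely many points where $D$ equals $a_i/2$ or $a_{i+1}/2$. Each edge of $T^*$ is then *inner* ($D\le a_i/2$), *outer* ($D\ge a_{i+1}/2$), or *middle*. The middle edges have total length $L_i$.

The closed $(a_i/2)$-neighborhoods of the $a_i$-clusters are pairwise disjoint. In $T^*$, identify the vertices of each neighborhood to a *cluster node*. Also identify all vertices with $D\ge a_{i+1}/2$, if there are any, to a node $\infty$. Inner and outer edges become loops, so the middle edges connect all cluster nodes.

Let $Y$ be a minimal tree of middle edges that contains the cluster nodes. Its other nodes have degree at least 2. Hence the degrees of the cluster nodes sum to at most $2N_i-2$.

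For every incidence between an edge of $Y$ and a cluster node, add a path of length at most $a_i/2$ from the original endpoint of that edge to the cluster. If $Y$ contains $\infty$, split $Y$ there into one part per incident edge. We obtain connected subgraphs of the subdivided $G_i$ that together contain all terminals. Their lengths sum to at most $L_i+a_iN_i$.

If $Y$ does not contain $\infty$, there is only one subgraph. Otherwise each subgraph contains both a terminal and a point at distance at least $a_{i+1}/2$ from all terminals. Its length is therefore at least $a_{i+1}/2=h\tau_i/2$. Joining one of its terminals to $r$ by a shortcut increases its length by a factor of at most $1+2/h$.

In both cases we have connected the terminals within the claimed cost. Pruning non-terminal leaves removes any partially used edges. ∎

*Proof of Theorem 1.* By Theorem 9, Lemma 16, and $\delta\tau_i=a_i$,
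$$c(T_i)\le\ln4\,(1+2/h)(L_i+a_iN_i)+a_iN_i\le(\ln4+3/h)L_i+4a_iN_i.$$
Lemma 15 and (4) give
$$\operatorname{mst}(U)\le(\ln4+3/h)\,\mathrm{OPT}+4\sum_ia_iN_i+\operatorname{gap}(o).\tag{5}$$

We average the last two terms over the $h$ offsets. An edge of $M$ with length in $(h^{j-1},h^j]$ contributes to $\operatorname{gap}(o)$ only if $o\equiv j\pmod h$. So the average gap is at most $\operatorname{mst}(R)/h\le2\,\mathrm{OPT}/h$.

In every stage, $N_i\le2(N_i-1)$, and $N_i-1$ is the number of edges of $M$ longer than $a_i$. Each power of $h$ occurs as $a_i$ for at most one pair $(o,i)$. Therefore
$$\sum_o\sum_ia_iN_i\le2\sum_{uv\in M}\ \sum_{j\in\mathbb Z:\,h^j<\operatorname{dist}(u,v)}h^j\le4\operatorname{mst}(R)\le8\,\mathrm{OPT}.$$

For some offset, (5) is thus at most $(\ln4+37/h)\,\mathrm{OPT}$. We take $h=\lceil37/\varepsilon\rceil$. Each of the $h$ offsets has $O(\log d)$ stages, and each $G_i$ has $O(m)$ edges. The total running time is $\widetilde O_\varepsilon(m)$. ∎

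## 5. Sparse approximation with the WGM

To use Theorem 1 for tail approximation, we must decide which vertices become terminals. We start from the guarantee of Goemans & Williamson (1995), in its nearly-linear time implementation.

**Fact 17** (Hegde et al., 2015, Theorems 5 and 7). *If costs and prizes have $\alpha$ bits, one can find in time $O(\alpha m\log d)$ a tree $T_0$ such that $c(T_0)+2\pi(\overline{T_0})\le2c(T)+2\pi(\overline T)$ for every tree $T$.*

From this tree, we keep the vertices whose connection to any other tree can be paid for by prizes that the other tree misses. The selection rule is a discrete form of Riesz's rising sun lemma.

**Lemma 18.** *Given a tree $T_0$ and prizes $\pi$, we can find in time $O(d\log d)$ a set $R\subseteq V(T_0)$ such that:*

1. *$\pi(V(T_0)\setminus R)\le4c(T_0)$;*
2. *for every tree $T^*$, some tree of cost at most $c(T^*)+\pi(\overline{T^*})$ contains $R$.*

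*Proof.* List the vertices of $T_0$ in depth-first order as $v_0,\dots,v_{n-1}$, and extend the list periodically. Let $\ell_i$ be the length of the path in $T_0$ from $v_i$ to $v_{i+1}$. One period has total length $2c(T_0)$. Put $v_i$ in $R$ if
$$\sum_{t=i}^{i+j-1}\pi(v_t)\ge\sum_{t=i}^{i+j-1}\ell_t\qquad\text{for all }1\le j\le n.\tag{6}$$
Prefix sums and sliding-window minima compute this set.

For the first claim, scan $i=0,\dots,n-1$. On reaching a vertex outside $R$, take an interval starting there that violates (6), and resume after it. These intervals are disjoint, lie within two periods, and cover $V(T_0)\setminus R$. Their total prize is at most their total length, which is at most $4c(T_0)$.

For the second claim, assume $R\ne\emptyset$. If $T^*$ is disjoint from $T_0$, then (6) with $j=n$ gives $c(T_0)\le\pi(\overline{T^*})$, so $T_0$ suffices.

Otherwise, the vertices of $T_0$ outside $T^*$ form maximal runs in the cyclic order. In each run that meets $R$, walk from its first vertex in $R$ through the rest of the run to the next vertex of $T^*$. By (6), this walk costs at most the prize of the run. Adding all these walks to $T^*$ connects $R$. ∎

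*Proof of Theorem 2.* Assume $\pi(V)\ge1$, since otherwise any single vertex suffices. For every power of two $\mu$ between $\varepsilon/(8\pi(V))$ and $20C$, do the following:

1. Compute $T_0$ by Fact 17 with prizes $\mu\pi$.
2. Compute $R$ by Lemma 18 with prizes $\mu\pi$.
3. Apply Theorem 1 to $R$ with accuracy $\varepsilon/4$. If $R$ is empty, take a single vertex.

Among the resulting trees of cost at most $(\ln4+\varepsilon)C$, return one that omits the least prize. There are $O_\varepsilon(\log d)$ values of $\mu$, so the running time is as claimed.

Let $T^*$ attain the minimum in the theorem, and put $P^*=\pi(\overline{T^*})$. If $P^*>0$, consider the value of $\mu$ with $\varepsilon C/8<\mu P^*\le\varepsilon C/4$. If $P^*=0$, consider the value in $(10C,20C]$.

In both cases, Lemma 18 bounds the cost of the computed tree by
$$(\ln4+\varepsilon/4)(1+\varepsilon/4)\,C\le(\ln4+\varepsilon)\,C.$$
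Fact 17 gives $c(T_0)+2\mu\pi(\overline{T_0})\le\frac52C$, and hence
$$\mu\,\pi(V\setminus R)\le\mu\,\pi(\overline{T_0})+4c(T_0)\le10C.$$
If $P^*>0$, the omitted prize is at most $10C/\mu<80P^*/\varepsilon$. If $P^*=0$, it is an integer below 1, and hence zero. ∎

*Proof of Corollary 3.* Give each edge the cost $1+\kappa w(e)$ and each vertex the prize $b_v^2$. Add a vertex $r$ with prize $\lfloor80\|b\|^2/\varepsilon\rfloor+1$, joined to all other vertices by edges of cost $1+\sigma$.

Deleting $r$ from a tree that contains it leaves a forest $F$, and the cost of the tree is $|V(F)|+\kappa w(F)+\sigma\gamma(F)$. Every support in $\mathbb M$ therefore gives a tree of cost at most $C=s+\kappa B+\sigma g$.

Apply Theorem 2 with this budget. The output omits a prize of at most $80\|b\|^2/\varepsilon$, so it contains $r$. Deleting $r$ gives the required forest. ∎

The proof of Theorem 2 uses the Steiner tree algorithm only as a black box. Any better nearly-linear time ratio for Steiner trees would carry over to the enlargement factor.

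## 6. Further directions

**Dependence on $\varepsilon$** Our leading constant grows at least doubly exponentially in $1/\varepsilon$. Theorem 1 is an asymptotic result, and we make no claim about practical performance.

**Ratios below $\ln4$** All steps except the rounding in Section 3.3 lose only a factor $1+\varepsilon$. A better ratio would follow from a better nearly-linear time rounding of an explicit cover by $O_\varepsilon(m)$ constant-size trees. We do not know whether the recent polynomial-time improvements can be put in this form.

**Prize-collecting objectives** Theorem 2 loses a factor $O(1/\varepsilon)$ in omitted prize. This suffices for tail approximation, but it does not give the ratio $\ln4+\varepsilon$ for prize-collecting Steiner trees or for $k$-MST. Our reduction between scales relies on every terminal being connected.
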